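\documentclass[12pt,letterpaper]{article}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{array,booktabs}
\usepackage[round,authoryear]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{observation}{Observation}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}

\title{How Many Competence Levels Does It Take\\ to Compare Two Trials?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Sources of information are often ranked in a model with two or three states. We determine how far such a ranking can be trusted when there are more. Suppose a trial with monotone likelihood ratios Blackwell dominates another trial on every set of at most $k$ competence levels. Then a buyer with payoffs in $[0,1]$ loses at most $\sqrt{8/k}$ by using it, whatever the number of levels, her prior and her decision. The order $k^{-1/2}$ cannot be improved. With independent monotone reports on a fixed number $r$ of contractors, and dominance on every set of $k$ competence profiles, the worst loss is of order $k^{-1/(r+1)}$ up to a logarithmic factor. If the reports count successes in separate projects, the worst loss over all workloads is of order $k^{-2/r}$ up to a logarithmic factor. With unrestricted reports, no value of $k$ gives any guarantee.
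\end{abstract}

\section{Introduction}\label{sec:intro}

A buyer must choose between two ways of testing a contractor. An analyst shows her that the first trial is better for every decision, provided the contractor has one of two competence levels. The argument works for any two levels she cares to name. But she thinks that a hundred levels are possible. What has she learned, and would it help to repeat the analysis with three levels, or with ten?

\citet{KorotkovaLukyanov2026} give her a reason to ask. They compare one verdict on a bundle of tasks with verdicts on separate projects, each of which also depends on an outside provider. When the provider rarely succeeds, the bundled verdict dominates in the sense of \citet{Blackwell1953} with two competence levels. A third level destroys the ranking. One might suspect that a ranking which survives three levels can be destroyed by a fourth, and so on, so that small models say little about large ones.

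For arbitrary reports the suspicion is correct. A trial can be at least as good as its rival on every set of $k$ levels and be almost worthless in a decision that the rival gets almost exactly right. The answer changes if higher reports are better news, in the usual sense of monotone likelihood ratios. Exact dominance can still fail, however large $k$ is. But for payoffs in $[0,1]$ the loss is now at most $\sqrt{8/k}$, and a loss of this order can occur (Proposition~\ref{prop:one}). The bound does not depend on the number of levels, the number of reports or the precision of the trials. It places no restriction on the rival trial or on the shape of the payoffs. Thus sets of about $\varepsilon^{-2}$ levels are necessary and sufficient to certify a comparison to within $\varepsilon$.

Why the square? A small model can miss a defect in two ways. It can be too coarse to resolve neighboring levels, or too short to connect distant ones. Resolving a range of levels to within $\varepsilon$ takes about $1/\varepsilon$ points for each unit of statistical distance. Cutting the levels into ranges at a cost of $\varepsilon$ requires each range to be about $1/\varepsilon$ units long. We construct a pair of trials whose defect can be seen only by a model that is both fine and long.

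A firm that compares individual tests with team assignments has several workers to assess. Suppose it receives independent monotone reports on $r$ contractors. Applying the one-contractor argument to each coordinate would suggest $\varepsilon^{-2r}$ competence profiles. The right number is $\varepsilon^{-(r+1)}$, up to a logarithmic factor (Proposition~\ref{prop:many}). The cost of length is paid once for each contractor, and the cost of resolution is paid essentially once. If each report counts successes in separate projects, the right number falls to $\varepsilon^{-r/2}$, again up to a logarithmic factor (Proposition~\ref{prop:separate}). These are worst cases over rival trials. In every lower bound the rival issues a single pass or fail.

\section{Related literature}\label{sec:literature}

\citet{Lehmann1988} ranks experiments with monotone likelihood ratios by their value in monotone decision problems. He shows that his order is weaker than Blackwell's. \citet{Jewitt2007} identifies it with Blackwell dominance on every pair of states, which is the case $k=2$ of our hypothesis. \citet{QuahStrulovici2009} enlarge the class of decisions that it ranks. That literature restricts the decision and obtains an exact ranking. We allow every decision and measure the error at each step from pairs of states to the whole state space.

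Our measure of error is the deficiency of \citet{LeCam1964}. It is classical that deficiency is the supremum of its values on finite sets of states \citep{LeCam1986,Torgersen1991}. That theorem does not say how large the sets must be. Pairs suffice to establish that a statistic is sufficient in a dominated family \citep{HalmosSavage1949}, but they do not suffice to rank two experiments. We know of no earlier determination of the rate at which dominance on $k$ states approaches dominance on all states.

\citet{Wu2023} gives a geometric test for exact dominance when the source has affinely independent posteriors. \citet{KimObara2026} characterize when one experiment secures a fixed fraction of another's value of information. \citet{MuEtAl2021} and \citet{FarooqEtAl2024} compare large samples with two states and with finitely many. These papers compare experiments on a given state space. Here the comparison is known only on small parts of it.

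The upper bounds follow Le Cam's method of using a preliminary estimate to select a local reporting rule \citep{LeCam1986,Nussbaum1996}. We show that monotone likelihood ratios alone supply a suitable estimate. We also borrow shifted grids from \citet{HochbaumMaass1985} and sparse grids from \citet{Smolyak1963}. For separate projects we use the idea that a few missing observations are cheap to replace \citep{LeCam1974,Helgeland1982,Mammen1986}, and prove the version we need. The lower bounds show that these methods give the right exponents.

\section{Trials and reports}\label{sec:model}

There are $r\geq1$ contractors. Contractor $i$ has a competence level in a finite ordered set $\Theta_i$. The state is a profile $\theta\in\Theta=\Theta_1\times\cdots\times\Theta_r$. A trial $P$ specifies a distribution $P_\theta$ on a finite set of reports for every state. We write $|\cdot|_1$ for the $\ell^1$ norm and $\|\cdot\|=\frac12|\cdot|_1$ for total variation.

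The buyer has a prior on $\Theta$, finitely many actions, and payoffs in $[0,1]$. Let $J_P$ be her expected payoff when she acts optimally after trial $P$. A reporting rule $G$ turns a report from $P$ into a random report from a rival trial $Q$, without knowledge of the state. The deficiency of $P$ relative to $Q$ is
\begin{equation}
\delta(P,Q)=\min_G\max_{\theta\in\Theta}\|GP_\theta-Q_\theta\|
=\max\,(J_Q-J_P),
\label{eq:deficiency}
\end{equation}
where the last maximum is over all priors and decisions. The second equality is Le Cam's randomization criterion \citep{LeCam1964,Torgersen1991}. Blackwell dominance is the case $\delta(P,Q)=0$.

Let $\delta_k(P,Q)$ be the largest deficiency obtained by restricting both trials to a set of at most $k$ states. We write $P\succeq_k Q$ if $\delta_k(P,Q)=0$. This says that every buyer who regards at most $k$ states as possible weakly prefers $P$. Equivalently, for each set $S$ of at most $k$ states there is a rule $G_S$ with
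\[
G_SP_\theta=Q_\theta\qquad\text{for all }\theta\in S.
\]
Nothing connects the rules for different sets.

A trial of one contractor is \emph{monotone} if its reports can be ordered so that
\begin{equation}
P_\theta(x)P_{\theta'}(x')\geq P_\theta(x')P_{\theta'}(x)
\qquad\text{whenever }\theta<\theta'\text{ and }x<x'.
\label{eq:mlr}
\end{equation}
The unaudited trials of \citet{KorotkovaLukyanov2026} are monotone. At accuracy $q$, their bundle of $n$ tasks passes with probability $q^n$. Their $n$ separate projects with outside reliability $p$ yield a $\mathrm{Binomial}(n,pq)$ count.

A trial of several contractors has \emph{independent monotone reports} if
$P_\theta=P^1_{\theta_1}\otimes\cdots\otimes P^r_{\theta_r}$ with every $P^i$ monotone. The rival is unrestricted. It may put the contractors in teams and report only the teams' verdicts. The buyer's prior may correlate their competence in any way.

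Constants $c_r$ and $C_r$ are positive, depend only on $r$, and may change from line to line. Table~\ref{tab:sizes} restates the results in terms of the size of the models that must be checked.\footnote{The upper bounds also hold with infinitely many competence levels. The set of reporting rules is compact, so a bound that holds on every finite product of levels holds on the whole product.}

\begin{table}[htbp]
\centering
\caption{How large must $k$ be for $P\succeq_kQ$ to imply $\delta(P,Q)\leq\varepsilon$?}
\label{tab:sizes}
\small
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{@{}lll@{}}
\toprule
Reports from $P$ & Necessary & Sufficient\\
\midrule
Unrestricted & No finite $k$ works & \\
Monotone, one contractor & $(600\varepsilon)^{-2}$ & $8\varepsilon^{-2}$\\
Independent monotone, $r$ contractors & $c_r\varepsilon^{-(r+1)}$ & $C_r\varepsilon^{-(r+1)}\log^{2(r-1)}(1/\varepsilon)$\\
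Separate projects, $r$ contractors & $c_r\varepsilon^{-r/2}$ & $C_r\varepsilon^{-r/2}\log^{r}(1/\varepsilon)$\\
\bottomrule
\end{tabular}

\smallskip
\begin{minipage}{0.94\linewidth}
\footnotesize\emph{Notes.} The entries are for small $\varepsilon$. Each is a worst case over the trials $P$ in its row, all sets of competence levels and all rivals $Q$.
\end{minipage}
\end{table}

\section{When are a few competence levels enough?}\label{sec:levels}

\subsection{Two benchmarks}\label{sec:benchmarks}

A rule that is exact on a few states may be accurate at others. The following lemma says where.

\begin{lemma}\label{lem:span}
Suppose $P\succeq_kQ$ and $|S|\leq k-1$. For every state $\theta$ and all real numbers $(c_\sigma)_{\sigma\in S}$,
\[
\|G_SP_\theta-Q_\theta\|\leq\Big|P_\theta-\sum_{\sigma\in S}c_\sigma P_\sigma\Big|_1 .
\]
\end{lemma}

\begin{proof}
Let $G'$ be exact on $S\cup\{\theta\}$. The linear map $G_S-G'$ sends $P_\sigma$ to zero for each $\sigma\in S$. Hence
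$G_SP_\theta-Q_\theta=(G_S-G')(P_\theta-\sum_\sigma c_\sigma P_\sigma)$. Neither rule increases the $\ell^1$ norm.
\end{proof}

\begin{observation}\label{obs:benchmarks}
If $P$ has $D$ possible reports and $P\succeq_{D+1}Q$, then $P$ Blackwell dominates $Q$. With no restriction on $P$, the supremum of $\delta(P,Q)$ over pairs with $P\succeq_kQ$ equals one for every $k$.
\end{observation}

\begin{proof}
For the first claim, choose at most $D$ states whose report distributions span all the others, and apply Lemma~\ref{lem:span}.

For the second, take $d$ levels and $M>k^2$ colors. Trial $P$ colors the levels independently and uniformly. It reports the coloring and the color of the true level. Trial $Q$ reveals the level with probability $1-k^2/M$ and otherwise reports nothing. Any $k$ levels receive distinct colors with probability at least $1-k^2/M$, independently of the state. Thus $P\succeq_kQ$. A buyer with a uniform prior who must guess the level succeeds with probability at most $M/d$ after $P$. Therefore $\delta(P,Q)\geq1-k^2/M-M/d$. Put $d=M^2$ and let $M$ grow.
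\end{proof}

A bundled verdict has two values. If it fails to dominate a rival, three competence levels always reveal the failure. For $n$ separate projects the same argument requires $n+2$ levels, which is of little use when the trial is long. We look for guarantees that do not deteriorate as reports become more detailed.

\subsection{One contractor}\label{sec:one}

\begin{proposition}\label{prop:one}
Suppose there is one contractor and $k\geq2$.
\begin{enumerate}
\item[(a)] For every monotone trial $P$ and every trial $Q$,
\[
\delta(P,Q)\leq3\delta_k(P,Q)+\sqrt{8/k}.
\]
In particular, $P\succeq_kQ$ implies $\delta(P,Q)\leq\sqrt{8/k}$.
\item[(b)] There are a finite set of levels, a monotone trial $P$ and a monotone pass/fail trial $Q$ such that $P\succeq_kQ$ and $\delta(P,Q)\geq1/(600\sqrt k)$.
\end{enumerate}
\end{proposition}

Place the levels on a line, with the distance between neighbors equal to the total variation between their report distributions. The line can be arbitrarily long. Nevertheless, one monotone report locates the contractor on it with a mean error of at most one (Lemma~\ref{lem:ruler}).

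The buyer cuts the line into windows of length $T$, starting at a random point. In each window she picks $k$ representative levels and a rule that is exact for them. She then applies the rule for the window containing her estimate. She picks the wrong window with probability at most $1/T$. In the right window, the gap between the contractor and the nearest representative costs at most $2T/k$. Balancing the two errors gives the bound.

Could a better rule avoid one of these errors? The trial in part~(b) is a chain of blocks, each with about $\sqrt k$ levels. The rival's pass probability rises a little in every block. If a small model omits half of a block's levels, a reporting rule can produce that rise by misreporting at the omitted levels. If the model includes more of them, the rule can still produce the rise, but it carries a correction forward to the next block. Corrections accumulate, and a reporting probability must stay between zero and one. It takes about $\sqrt k$ well-represented blocks to exhaust this room, and a model with $k$ levels falls just short.

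\begin{corollary}\label{cor:witness}
Let $P$ be a monotone trial of one contractor. If some buyer gains at least $\varepsilon>0$ by replacing $P$ with $Q$, then some buyer whose prior is supported on at most $\lceil32/\varepsilon^2\rceil$ levels gains at least $\varepsilon/6$.
\end{corollary}

This is part~(a) with $\sqrt{8/k}\leq\varepsilon/2$. The same inequality applies to sequences of trials. If each $P^{(n)}$ is monotone and $\delta_k(P^{(n)},Q^{(n)})\to0$ for every fixed $k$, then $\delta(P^{(n)},Q^{(n)})\to0$. The state spaces may grow without bound.

\subsection{Several contractors}\label{sec:many}

\begin{proposition}\label{prop:many}
Fix $r\geq1$ and let $k\geq2$.
\begin{enumerate}
\item[(a)] If $P$ has independent monotone reports on $r$ contractors and $P\succeq_kQ$, then
\[
\delta(P,Q)\leq C_r\left(\frac{(\log k)^{2(r-1)}}{k}\right)^{1/(r+1)}.
\]
\item[(b)] There are such a trial $P$ and a pass/fail trial $Q$ with $P\succeq_kQ$ and $\delta(P,Q)\geq c_rk^{-1/(r+1)}$.
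\end{enumerate}
\end{proposition}

A window is now a box with sides of length about $1/\varepsilon$. Placing a representative near every profile in the box would take $\varepsilon^{-2r}$ profiles. Lemma~\ref{lem:span} allows us to use fewer, because its coefficients can be negative. Take two contractors with levels $\theta_1,\theta_2$ and coarse representatives $\sigma_1,\sigma_2$. Independence gives
\[
P_{\theta_1,\theta_2}-\big(P_{\theta_1,\sigma_2}+P_{\sigma_1,\theta_2}-P_{\sigma_1,\sigma_2}\big)
=(P^1_{\theta_1}-P^1_{\sigma_1})\otimes(P^2_{\theta_2}-P^2_{\sigma_2}).
\]
The error is the product of two errors. The analyst therefore never needs to resolve both contractors finely at once. The rival need have no product structure of its own, since dominance on small sets makes it inherit the approximation.

For part~(b), each contractor faces a version of the chain from Proposition~\ref{prop:one}. A correction can now be carried in any of $r$ directions. To exhaust all of them, a model must cover about $\varepsilon^{-r}$ combinations of blocks, with about $1/\varepsilon$ profiles in each.

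\section{Counting successes in separate projects}\label{sec:separate}

Return to the separate projects of \citet{KorotkovaLukyanov2026}. Contractor $i$ has accuracy $q_i$ and works on $n_i$ projects with known outside reliability $p_i$. The buyer sees independent counts with laws $\mathrm{Binomial}(n_i,p_iq_i)$. Call this a \emph{separate-project trial}.

\begin{proposition}\label{prop:separate}
Fix $r\geq1$ and let $k\geq2$.
\begin{enumerate}
\item[(a)] If $P$ is a separate-project trial of $r$ contractors and $P\succeq_kQ$, then
\[
\delta(P,Q)\leq C_r(\log k)^2k^{-2/r},
\]
whatever the workloads, reliabilities and possible accuracies.
\item[(b)] For every common reliability $p\in(0,1]$ there are a workload, finite sets of accuracies and a pass/fail trial $Q$ such that the separate-project trial $P$ satisfies $P\succeq_kQ$ and $\delta(P,Q)\geq c_rk^{-2/r}$.
\end{enumerate}
\end{proposition}

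With one contractor the exponent improves from $1/2$ to $2$. Both errors become smaller. Binomial laws are smooth in accuracy, so resolution costs only a logarithm. The buyer can also choose the window using a fraction $1/T^2$ of the projects, and replace those projects by duplicating others. This costs about $1/T^2$, where the random cut cost $1/T$.

The rival in part~(b) is not monotone. It indicates whether the profile lies on a black or a white square of a checkerboard. On the whole board there is a limit to how accurately the counts can answer this question. A buyer with only $k$ possible profiles does slightly better, because she can enlarge their squares at the expense of the others. Her gain is linear in the enlargement, while the cost of displacing the squares is quadratic. The rival's accuracy lies between what she can achieve and what can be achieved on the whole board.

\section{Conclusion}\label{sec:conclusion}

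A third competence level can overturn a ranking that holds for two, and no fixed number of levels settles the ranking of all monotone trials. What a small model does provide is a limit on the loss. For a monotone trial of one contractor, dominance on every $k$ levels limits it to order $k^{-1/2}$, and nothing better can be promised. For independent monotone reports on $r$ contractors the exponent is $1/(r+1)$, and for separate projects it is $2/r$. We have not determined whether the logarithmic factors in these last two results are necessary.

\appendix
\section{Proofs}\label{app:proofs}

\begin{lemma}\label{lem:ruler}
Let $P$ be a monotone trial on levels $1,\ldots,d$. Put $\tau_t=\|P_{t+1}-P_t\|$ and $s(\theta)=\sum_{t<\theta}\tau_t$. Then $\|P_\theta-P_{\theta'}\|\leq|s(\theta)-s(\theta')|$, and there is a randomized estimate $\widehat s$ based on one report such that $\E_\theta|\widehat s-s(\theta)|\leq1$ for every $\theta$.
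\end{lemma}

\begin{proof}
The first claim is the triangle inequality. Label the reports by consecutive integers and add an independent uniform variable on $[0,1)$. The result $X$ has densities $f_t$ satisfying \eqref{eq:mlr}. Let $m_t$ be its smallest median at level $t$. Monotone likelihood ratios imply stochastic dominance, so $m_1\leq\cdots\leq m_d$.

Write $a=P_t(X>m_{t+1})$. We first show that
\begin{equation}
2a\leq1-\tau_t=\int\min\{f_t,f_{t+1}\}.
\label{eq:overlap}
\end{equation}
Let $\rho$ be the least value of $f_t/f_{t+1}$ at points $x\leq m_{t+1}$ with $f_{t+1}(x)>0$. Then $f_t\geq\rho f_{t+1}$ to the left of $m_{t+1}$, and \eqref{eq:mlr} gives $f_t\leq\rho f_{t+1}$ to the right. Integrating yields $a\leq\rho/2\leq1-a$. If $\rho\leq1$, the integral in \eqref{eq:overlap} is at least $\rho/2+a\geq2a$. If $\rho>1$, it is at least
\[
\frac12+\frac a\rho\geq\frac1{2(1-a)}\geq2a.
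\]

For $\theta\leq t$, integrating \eqref{eq:mlr} over $x\in(m_t,m_{t+1}]$ and $x'>m_{t+1}$ gives
\[
P_\theta(X>m_{t+1})\,P_t(X>m_t)\leq P_\theta(X>m_t)\,P_t(X>m_{t+1}).
\]
By \eqref{eq:overlap}, $P_\theta(X>m_{t+1})\leq(1-\tau_t)P_\theta(X>m_t)$. Iterate this inequality, and repeat the argument with both orders reversed. We obtain
\begin{align*}
P_\theta(X>m_t)&\leq\frac12\prod_{\theta\leq i<t}(1-\tau_i)&&\text{for }t\geq\theta,\\
P_\theta(X\leq m_t)\leq P_\theta(X\leq m_{t+1})&\leq\frac12\prod_{t<i<\theta}(1-\tau_i)&&\text{for }t<\theta.
\end{align*}
Set $\widehat s=\sum_{t<d}\tau_t\one\{X>m_t\}$. Then
\[
\E_\theta|\widehat s-s(\theta)|
\leq\sum_{\theta\leq t<d}\tau_tP_\theta(X>m_t)+\sum_{t<\theta}\tau_tP_\theta(X\leq m_t).
\]
After substituting the bounds, each sum telescopes to at most $1/2$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:one}(a)]
Write $\eta=\delta_k(P,Q)$. Since $k\geq2$, any two levels satisfy
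\[
\|Q_\theta-Q_\sigma\|\leq\|P_\theta-P_\sigma\|+2\eta.
\]
Draw $U$ uniformly from $[0,T)$ and cut the line into windows $[U+jT,U+(j+1)T)$, $j\in\Z$. Divide each window $I$ into $k$ equal intervals. From each interval that contains some $s(\theta)$, choose one such level. Let $G_I$ have error at most $\eta$ on the chosen levels, and let it be arbitrary if there are none. If $s(\theta)\in I$ and $\sigma$ represents its interval, then
\[
\|G_IP_\theta-Q_\theta\|
\leq\|P_\theta-P_\sigma\|+\eta+\|Q_\sigma-Q_\theta\|
\leq\frac{2T}k+3\eta.
\]

Apply to the report the rule for the window containing $\widehat s$. In state $\theta$ this is the rule for the window containing $s(\theta)$, unless a cut separates the two points. By Lemma~\ref{lem:ruler}, that event has probability at most $\E_\theta|\widehat s-s(\theta)|/T\leq1/T$. The total error is at most $1/T+2T/k+3\eta$. Take $T=\sqrt{k/2}$.
\end{proof}

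The lower bounds in Propositions~\ref{prop:one} and~\ref{prop:many} use the following \emph{chain trial}. Fix an even integer $m\geq2$, a number $N$ of blocks, and $\beta\in\{0,1\}$. The lowest report is $z_0$. Block $b=1,\ldots,N$ adds the reports
\[
a_b<x_{b,1}<\cdots<x_{b,m}<e_b<z_b
\]
and the levels $(b,0)<\cdots<(b,m)<b^*$, all above those of earlier blocks. Write $[x]$ for the unit mass at $x$, and define
\begin{align*}
W_{(b,i)}&=[z_{b-1}]+[a_b]+\frac1m\sum_{j=1}^i[x_{b,j}],\\
W_{b^*}&=[a_b]+\frac1m\sum_{j=1}^m\Big(1+\frac jm\Big)[x_{b,j}]+\beta[e_b]+[z_b].
\end{align*}
Their total masses are $Z_i=2+i/m$ and $Z=3+\beta+(m+1)/(2m)$. Let $P_\theta$ be $W_\theta$ divided by its mass. We write $W_\theta K$ for the integral of a function $K$ against $W_\theta$.

The trial is monotone. For $i<i'$, the ratio $W_{(b,i')}/W_{(b,i)}$ is first one and then infinite on the union of the supports. The ratio $W_{b^*}/W_{(b,i)}$ runs through $0,1,1+1/m,\ldots,1+i/m,\infty$. The supports of levels in different blocks are ordered and share at most an endpoint.

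Comparing coefficients gives
\[
W_{b^*}+\frac1m\sum_{i=0}^{m-1}W_{(b,i)}-2W_{(b,m)}=\beta[e_b]+[z_b]-[z_{b-1}].
\]
Define signed weights by $\mu(b^*)=Z$, $\mu(b,i)=Z_i/m$ for $i<m$, and $\mu(b,m)=-6$. Taking total masses in the identity shows that the weights in each block sum to $\beta$. Their absolute values therefore sum to $12+\beta$. Summing the identity over blocks gives
\begin{equation}
\sum_\theta\mu(\theta)P_\theta=\beta\sum_{b=1}^N[e_b]+[z_N]-[z_0].
\label{eq:chain}
\end{equation}

Given a set $S$ of levels, call block $b$ \emph{crowded} if $S$ contains at least $m/2$ of the levels $(b,1),\ldots,(b,m-1)$.

\begin{lemma}\label{lem:chain}
Let $B$ be a set of blocks, at most $m$ of which are crowded. There is a function $K$ on reports, with $|K|\leq2m$ and $K(e_b)=0$ for all $b$, such that
\[
W_{b^*}K=\one\{b\in B\}\quad\text{for every }b,
\qquad
W_{(b,i)}K=0\quad\text{for every }(b,i)\in S.
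\]
\end{lemma}

\begin{proof}
Let $K(z_b)$ be the number of crowded blocks in $B\cap\{1,\ldots,b\}$. Put $K(a_b)=-K(z_{b-1})$ and $K(e_b)=0$. If $b$ is crowded or lies outside $B$, put $K(x_{b,j})=0$ for all $j$. The required equalities then hold in that block.

If $b\in B$ is not crowded, the set $F=\{1\leq i\leq m-1:(b,i)\notin S\}$ has at least $m/2$ elements. For $0\leq i\leq m$, let $R_i=-m^2/|F|$ if $i\in F$ and $R_i=0$ otherwise. Put $K(x_{b,j})=R_j-R_{j-1}$, which is at most $2m$ in absolute value. Then $W_{(b,i)}K=R_i/m$, which vanishes on $S$. Since $K(z_b)=K(z_{b-1})$ and $R_0=R_m=0$, summation by parts gives $W_{b^*}K=-m^{-2}\sum_iR_i=1$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:one}(b)]
Let $m$ be the smallest even integer with $m^2\geq2k$, so that $m\leq3\sqrt k$. Take the chain trial with $N=12m$ and $\beta=0$. Then $7/2<Z\leq4$. Put $\eta=1/(2N)$ and $g_b=1/4+b\eta$. The rival passes with probability $g(\theta)=g_{b-1}$ at every level $(b,i)$ and $g(\theta)=g_b$ at $b^*$. This probability is weakly increasing, so $Q$ is monotone.

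A reporting rule is a function $\psi$ from reports to $[0,1]$, giving the probability of announcing a pass. Let $\psi_0(z_b)=g_b$ for $0\leq b\leq N$, and let $\psi_0=g_{b-1}$ at the other reports of block $b$. Its mean is $g_{b-1}$ at $(b,i)$ and $g_{b-1}+\eta/Z$ at $b^*$.

A set $S$ of at most $k$ levels has at most $2k/m\leq m$ crowded blocks. Apply Lemma~\ref{lem:chain} with $B$ the set of all blocks, and put
\[
\psi=\psi_0+(Z-1)\eta K.
\]
The first term lies in $[1/4,3/4]$ and the second is at most $6m\eta=1/4$ in absolute value. Thus $\psi$ is a reporting rule, and its mean is $g(\theta)$ at every $\theta\in S$. Hence $P\succeq_kQ$.

For any rule $\psi$, equation \eqref{eq:chain} gives $\sum_\theta\mu(\theta)\E_\theta\psi=\psi(z_N)-\psi(z_0)\leq1$. The weights in each block sum to zero, so
$\sum_\theta\mu(\theta)g(\theta)=NZ\eta>7/4$. Since $\sum_\theta|\mu(\theta)|=12N$,
\[
\delta(P,Q)\geq\frac{3/4}{12N}=\frac1{192m}\geq\frac1{600\sqrt k}.\qedhere
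\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:many}(a)]
Fix integers $T\geq1$ and $M\geq0$. Place each contractor's levels on the line of Lemma~\ref{lem:ruler}, and cut each line at random into windows of length $T$ as before. Consider a box formed by one window for each contractor.

For $l\geq0$, divide contractor $i$'s window into $T2^l$ intervals of length $2^{-l}$. Choose one level from each interval that contains a level, and call the chosen set $A_{i,l}$. Let $\sigma_l(\theta_i)\in A_{i,l}$ represent the interval of $\theta_i$. For a profile $\theta$ in the box, define
\[
D^i_0=P^i_{\sigma_0(\theta_i)},\qquad
D^i_l=P^i_{\sigma_l(\theta_i)}-P^i_{\sigma_{l-1}(\theta_i)}\quad(l\geq1).
\]
The two representatives in $D^i_l$ share an interval of length $2^{1-l}$. Hence $|D^i_l|_1\leq4\cdot2^{-l}$ and $\sum_lD^i_l=P^i_{\theta_i}$. It follows that
\[
P_\theta=\sum_{l_1,\ldots,l_r\geq0}D^1_{l_1}\otimes\cdots\otimes D^r_{l_r}.
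\]
The terms with $l_1+\cdots+l_r\leq M$ are linear combinations of the laws $P_\sigma$ with $\sigma$ in
\[
S=\bigcup_{l_1+\cdots+l_r\leq M}A_{1,l_1}\times\cdots\times A_{r,l_r}.
\]
At most $(j+1)^{r-1}$ index vectors have sum $j$. Thus $|S|\leq2T^r2^M(M+1)^{r-1}$, and the remaining terms have total $\ell^1$ norm at most
\[
4^r\sum_{j>M}(j+1)^{r-1}2^{-j}\leq C_r(M+1)^{r-1}2^{-M}.
\]
If $|S|<k$, Lemma~\ref{lem:span} bounds the error of $G_S$ throughout the box by the same quantity. Use the rule for the box containing the $r$ estimates from Lemma~\ref{lem:ruler}. It is the wrong box with probability at most $r/T$. Therefore
\[
\delta(P,Q)\leq\frac rT+C_r(M+1)^{r-1}2^{-M}
\qquad\text{whenever}\qquad 2T^r2^M(M+1)^{r-1}<k.
\]

Put $L=(\log k)^{r-1}$, $T=\lfloor c(k/L^2)^{1/(r+1)}\rfloor$ and $M=\lceil\log_2(TL)\rceil$, with $0<c\leq1$. For large $k$ we have $T\geq1$ and $(M+1)^{r-1}\leq C_rL$. The left side of the constraint is then at most $C_rT^{r+1}L^2\leq C_rc^{r+1}k$, which is below $k$ for a small $c$ depending only on $r$. The error is at most $C_r/T$. Since $\delta\leq1$, enlarging $C_r$ covers the remaining values of $k$.
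\end{proof}

\begin{lemma}\label{lem:lines}
Let $m\geq1$. A set $V\subset\Z^r$ with at most $m^r$ points can be partitioned into $V_1,\ldots,V_r$ so that every line parallel to axis $i$ contains at most $m$ points of $V_i$.
\end{lemma}

\begin{proof}
Suppose every axis-parallel line that meets a nonempty finite set meets it in more than $m$ points. Then the set has more than $m^r$ points. This follows by induction on $r$, since a line in the last direction supplies more than $m$ nonempty slices with the same property. Hence some line meets $V$ in at least one and at most $m$ points. Assign those points to its direction, remove them, and repeat. No line is used twice.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:many}(b)]
Let $m$ be the smallest even integer with $m^{r+1}\geq2k$. Give each contractor an independent chain trial with $\beta=1$. Let $E$ be the event that all $r$ reports belong to $\{e_1,\ldots,e_N\}$. For $v\in\{1,\ldots,N\}^r$ write $v^*=(v_1^*,\ldots,v_r^*)$. Then $P_\theta(E)=Z^{-r}$ at the profiles $v^*$, and $P_\theta(E)=0$ elsewhere. With $\eta=1/(4m)$, let the rival pass with probability
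\[
g(\theta)=\frac12+\Big(\frac12+\eta\Big)P_\theta(E).
\]

Fix a set $S$ of at most $k$ profiles. The \emph{line} through $v$ in direction $i$ consists of all profiles that agree with $v^*$ outside coordinate $i$. Its intersection with $S$ is a set of levels for contractor $i$, and so determines which blocks are crowded on that line. Let $V$ contain those $v$ for which block $v_1$ is crowded on the line through $v$ in direction $1$. Different elements of $V$ use disjoint subsets of $S$, so $|V|\leq2k/m\leq m^r$. Assign directions to the elements of $V$ by Lemma~\ref{lem:lines}, and assign direction $1$ to every other $v$.

For a line $\lambda$ in direction $i$, let $B_\lambda$ contain the blocks $v_i$ such that $v^*\in\lambda$ and $v$ was assigned direction $i$. At most $m$ of these blocks are crowded on $\lambda$. Indeed, for $i=1$ the crowded ones come from $V_1$, and for $i\neq1$ all of them come from $V_i$. Let $K_\lambda$ be given by Lemma~\ref{lem:chain}. If $\lambda$ passes through $v$, define a function of the $r$ reports by
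\[
H_\lambda(y_1,\ldots,y_r)=K_\lambda(y_i)\prod_{j\neq i}\one\{y_j=e_{v_j}\}.
\]
Where $H_\lambda\neq0$, report $i$ is the only one outside $\{e_1,\ldots,e_N\}$, and the other reports identify $\lambda$. These functions therefore have disjoint supports. Their sum $H$ vanishes on $E$ and satisfies $|H|\leq2m$.

The mean of $H_\lambda$ is zero at profiles off $\lambda$. At a profile in $S\cap\lambda$, Lemma~\ref{lem:chain} shows that the mean is $Z^{-r}$ if the profile is some $v^*$ with $v_i\in B_\lambda$, and zero otherwise. Each $v$ was assigned exactly one direction. Hence $\E_\theta H=P_\theta(E)$ on $S$, and
\[
\psi=\frac12+\frac12\one_E+\eta H
\]
takes values in $[0,1]$ and has mean $g(\theta)$ on $S$. Thus $P\succeq_kQ$.

Now weight profile $\theta$ by $\prod_i\mu(\theta_i)$. The weights sum to $N^r$ and their absolute values sum to $(13N)^r$. The weighted sum of $g$ is $N^r/2+(1/2+\eta)N^r=(1+\eta)N^r$. The right side of \eqref{eq:chain} has $\ell^1$ norm $N+2$, so the weighted sum of the means of any rule is at most $(N+2)^r$. For large $N$,
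\[
\delta(P,Q)\geq\frac{(1+\eta)N^r-(N+2)^r}{(13N)^r}
\geq\frac1{8m\cdot13^r}\geq c_rk^{-1/(r+1)}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:separate}(a)]
Fix integers $T\geq2$ and $R\geq1$. The first three steps concern one contractor. Write $t=pq$ for the success probability and $b_n(t)$ for the binomial law, with coordinates $b_n(j;t)$. For $0<t<1$ and $a\geq0$,
\begin{equation}
\Big|\frac1{a!}\,\partial_t^a b_n(t)\Big|_1\leq\binom na^{1/2}[t(1-t)]^{-a/2}.
\label{eq:derivative}
\end{equation}
To see this, note that the likelihood ratio of $t+u$ to $t$ for verdicts $Y_1,\ldots,Y_n$ is $\prod_i(1+u\zeta_i)$, where $\zeta_i=(Y_i-t)/[t(1-t)]$. The $\zeta_i$ are independent with mean zero and variance $1/[t(1-t)]$. The coefficient of $u^a$ thus has second moment $\binom na[t(1-t)]^{-a}$. The Cauchy--Schwarz inequality gives \eqref{eq:derivative}.

\emph{Replacing a project.} From a count $X$ out of $v\geq1$ projects, create a count out of $v+1$ by adding a success with probability $X/v$. The result equals $j$ with probability $(1-t)b_{v-1}(j;t)+tb_{v-1}(j-2;t)$. Subtracting $b_{v+1}(j;t)$ leaves
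\[
t(1-t)\big[b_{v-1}(j;t)-2b_{v-1}(j-1;t)+b_{v-1}(j-2;t)\big]
=\frac{t(1-t)}{v(v+1)}\,\partial_t^2b_{v+1}(j;t).
\]
By \eqref{eq:derivative} the error in total variation is at most $1/v$. It is zero for $t\in\{0,1\}$.

\emph{Choosing a window.} Use the coordinate $\alpha=\arcsin\sqrt t\in[0,\pi/2]$. If $n\leq T^2$, take the whole interval as the window. Otherwise recover $n$ independent verdicts by placing the successes in random order, and set aside $s=\lceil n/T^2\rceil\leq2n/T^2\leq n/2$ of them. Replace these one at a time, using only the other verdicts. The restored count is independent of the verdicts set aside, and its law is within $s/(n-s)\leq4/T^2$ of $b_n(t)$.

Let $\widehat\alpha$ be the coordinate of the success frequency among the $s$ verdicts. By Jensen's inequality, the relative entropy between Bernoulli laws with coordinates $\alpha'$ and $\alpha$ is at least $-2\log\cos(\alpha'-\alpha)\geq(\alpha'-\alpha)^2$. Chernoff's bound therefore gives $|\widehat\alpha-\alpha|\leq\sqrt{R/s}$ with probability at least $1-2e^{-R}$. Take this interval around $\widehat\alpha$ as the window. In both cases its length is at most $2T\sqrt{R/n}$.

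\emph{Approximating within a window.} Divide $[0,\pi/2]$ into $\lceil(\pi/2)\sqrt{n/R}\,\rceil$ equal cells of width $w\leq\sqrt{R/n}$. Either there is one cell or $w\geq\frac12\sqrt{R/n}$, so a window meets at most $4T+2\leq5T$ cells. Let $\alpha_0$ be a cell's midpoint and $t_0=\sin^2\alpha_0$. Since $\sin2\alpha_0\geq\sin w\geq w/2$, every $\alpha$ in the cell satisfies
\[
|t-t_0|=|\sin(\alpha-\alpha_0)|\sin(\alpha+\alpha_0)
\leq\frac w2\Big(\sin2\alpha_0+\frac w2\Big)\leq2w\sqrt{t_0(1-t_0)}.
\]
Expand the polynomial $b_n(t)$ around $t_0$. By \eqref{eq:derivative}, the term of degree $a\geq1$ has $\ell^1$ norm at most $[(4R)^a/a!]^{1/2}\leq(4eR/a)^{a/2}$. This is at most $2^{-a}$ for $a\geq44R$, and those terms sum to at most $e^{-R}$. All the laws in the window are thus within $e^{-R}$ in $\ell^1$ of one linear space of dimension at most $220TR$.

\emph{Choosing the profiles.} Take tensor products over contractors. Each $P_\theta$ in a box of windows is within $(1+e^{-R})^r-1\leq2^re^{-R}$ of a vector $\widetilde P_\theta$ in a space of dimension at most $D=(220TR)^r$. Among these vectors choose a basis of their span with the largest absolute determinant, and let $S$ be the corresponding set of profiles. By Cramer's rule, every $\widetilde P_\theta$ has coefficients in $[-1,1]$ in this basis. Hence $P_\theta$ is within $(D+1)2^re^{-R}$ of the span of $\{P_\sigma:\sigma\in S\}$.

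Suppose $D+1\leq k$, and apply $G_S$ for the chosen box to the restored counts. These counts are independent of the choice of box. Lemma~\ref{lem:span} and the preceding steps give
\[
\delta(P,Q)\leq\frac{4r}{T^2}+2re^{-R}+k2^re^{-R}.
\]
Take $R=\lceil3\log k\rceil$ and $T=\lfloor(k-1)^{1/r}/(220R)\rfloor$. This proves the bound whenever $T\geq2$. Enlarging $C_r$ covers the finitely many other values of $k$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:separate}(b)]
We begin with normal reports. In state $j\in\Z^r$ let $X$ be normal with mean $hj$ and identity covariance, where $h$ is a large constant depending only on $r$. Write $\phi$ for the standard normal density on the line and $\iota_i$ for the $i$th unit vector. Give the cube $A_j=hj+[-h/2,h/2)^r$ the sign $\sigma_j=(-1)^{j_1+\cdots+j_r}$, and let $\psi_0=\sigma_j$ on $A_j$. The number $a=\sigma_j\E_j\psi_0$ does not depend on $j$. It equals $a_1^r$, where $a_1$ is its value in one dimension. In this proof rules take values in $[-1,1]$, and $\psi$ announces a pass with probability $(1+\psi)/2$.

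\emph{The whole board.} Let $f(x)=\sum_{j\in\Z}(-1)^j\phi(x-hj)$. On $(-h/2,h/2)$ this is the reflection formula for the density at time one of Brownian motion started at zero and killed on leaving the interval. It is therefore nonnegative there, and its integral over that interval is $a_1$. Also $f(x+h)=-f(x)$. By the decay of $\phi$, the partial sum over $1\leq j\leq N$ differs in $L^1$ from the restriction of $f$ to $[h/2,(N+1/2)h]$ by an amount bounded in $N$. Its norm is thus $Na_1+O(1)$. Writing $\Phi_j$ for the density in state $j$ and taking products, we get
\begin{equation}
N^{-r}\int\Big|\sum_{j\in\{1,\ldots,N\}^r}\sigma_j\Phi_j\Big|\longrightarrow a
\qquad\text{as }N\to\infty.
\label{eq:board}
\end{equation}

\emph{A small set of states.} We show that there is $\gamma\geq c_rk^{-2/r}$ such that every $S\subset\Z^r$ with $|S|\leq k$ admits a rule $\psi$ with
\begin{equation}
\E_j\psi=\sigma_j(a+\gamma)\qquad\text{for all }j\in S.
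\label{eq:small}
\end{equation}
Put $m=k^{1/r}$ and $\epsilon=c/m^2$, where $0<c<h/4$ will be chosen after $h$. Partition $S$ into $S_1,\ldots,S_r$ by Lemma~\ref{lem:lines}. Along each line in direction $i$, define $\xi_i$ to be zero far to the left, with increments
\[
\xi_i(j)-\xi_i(j-\iota_i)=
\begin{cases}
\epsilon,&j\in S_i,\\
-\epsilon,&j\notin S\text{ and }\xi_i(j-\iota_i)>0,\\
0,&\text{otherwise}.
\end{cases}
\]
Then $\xi_i$ has finite support and $0\leq\xi_i\leq m\epsilon<h/4$. At each point of $S$ the $r$ increments sum to $\epsilon$. For every $i$ and $j$, transfer from $A_{j+\iota_i}$ to $A_j$ the slab
\[
\big\{x:0\leq x_i-h(j_i+\tfrac12)<\xi_i(j),\ \ |x_{i'}-hj_{i'}|\leq h/4\text{ for }i'\neq i\big\}.
\]
The slabs are disjoint. The new regions $A'_j$ partition the space, and $A'_j$ contains $hj+[-h/4,h/4]^r$. Let $\psi_1=\sigma_j$ on $A'_j$.

For $u\in\Z^r$ put $w_i(u)=\prod_{i'\neq i}\int_{-h/4}^{h/4}\phi(hu_{i'}+x)\,dx$. The weights with $u_i=0$ sum to at most one, and $w=w_i(0)$ tends to one as $h$ grows. The gain in state $j$ is
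\[
\sigma_j\E_j\psi_1-a
=2\sum_i\sum_u\sigma_uw_i(u)\int_0^{\xi_i(j+u)}\phi\big(h(u_i+\tfrac12)+x\big)\,dx.
\]
Replace each integrand by its value at $x=0$. This changes the sum by at most $Cm^2\epsilon^2=Cc\epsilon$, where $C$ depends only on $h$ and $r$, because the maxima of $|\phi'|$ on the intervals $[h(l+\frac12),h(l+\frac34)]$, $l\in\Z$, are summable. Pair the terms with $u_i=l$ and $u_i=-1-l$ for $l\geq0$. The resulting sum is
\[
2\sum_i\sum_{u:\,u_i=0}\sigma_uw_i(u)\sum_{l\geq0}(-1)^l\phi\big(h(l+\tfrac12)\big)
\big[\xi_i(j+u+l\iota_i)-\xi_i(j+u-(l+1)\iota_i)\big].
\]
For $j\in S$ the terms with $u=0$ and $l=0$ add to $2w\phi(h/2)\epsilon$. Each bracket is at most $(2l+1)\epsilon$ in absolute value, so the other terms contribute at most
\[
2r\epsilon\Big[(1-w)\phi(h/2)+\sum_{l\geq1}(2l+1)\phi\big(h(l+\tfrac12)\big)\Big]
\]
in absolute value. The last bracket is $o(\phi(h/2))$ as $h$ grows. Put $\gamma=\epsilon\phi(h/2)/2$. Choosing $h$ large and then $c$ small, both depending only on $r$, places the gain in $[3\gamma,5\gamma]$ at every $j\in S$. We also require that $P_j(A_j')\geq5/6$ and $6\gamma\leq1$, which the same choices can ensure.

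It remains to remove the excess $y_j=\sigma_j\E_j\psi_1-a-\gamma\in[2\gamma,4\gamma]$. Multiplying $\psi_1$ by $1-t_{j'}$ on $A'_{j'}$ for each $j'\in S$ lowers the gain at $j\in S$ by $(Mt)_j$, where $M_{jj'}=\sigma_j\sigma_{j'}P_j(A'_{j'})$. The absolute row sums of $M-I$ are at most $1/3$. Hence $M$ is invertible, and $t=M^{-1}y$ differs from $y$ by at most $2\gamma$ in each coordinate. Thus $0\leq t_j\leq6\gamma\leq1$, and the adjusted rule satisfies \eqref{eq:small}.

\emph{Returning to counts.} Fix $N$ so that the left side of \eqref{eq:board} is below $a+\gamma/4$. Put $t_0=p/2$. Give each contractor $n$ projects and the $N$ accuracies defined by
\[
pq_l=t_0+hl\sqrt{t_0(1-t_0)/n},\qquad l=1,\ldots,N.
\]
They lie in $(0,1)$ for large $n$. Call the trial $P^{(n)}$. Add a uniform variable on $[0,1)$ to each count and standardize using $t_0$. This preserves the $\ell^1$ norm of every linear combination of the laws. By the local limit theorem of de Moivre and Laplace and Scheff\'e's lemma, the density in state $j$ converges to $\Phi_j$ in $L^1$. The finitely many $\Phi_j$ are linearly independent, so
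\[
\frac{\big|\sum_j\nu_jP^{(n)}_j\big|_1}{\int\big|\sum_j\nu_j\Phi_j\big|}\longrightarrow1
\qquad\text{uniformly over real vectors }\nu\neq0.
\]

Let $Q$ pass with probability $[1+\sigma_j(a+\gamma/2)]/2$. For large $n$, the last limit and \eqref{eq:small} give
\[
\Big(a+\frac\gamma2\Big)\Big|\sum_j\nu_j\sigma_j\Big|\leq\Big|\sum_j\nu_jP^{(n)}_j\Big|_1
\]
for every $\nu$ supported on a set $S$ of at most $k$ states. The right side is the support function of the compact convex set of vectors $(\E_j\psi)_{j\in S}$ attainable under $P^{(n)}$. By separation, that set contains $(\sigma_j(a+\gamma/2))_{j\in S}$. Hence $P^{(n)}\succeq_kQ$.

By the choice of $N$, for large $n$ the average of $\sigma_j\E_j\psi$ over all states is below $a+\gamma/4$ for every rule. In some state the pass probability is therefore wrong by at least $\gamma/8$, and $\delta(P^{(n)},Q)\geq\gamma/8\geq c_rk^{-2/r}$.
\end{proof}

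\end{document}
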